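# Inverse-free solvers for generalized Lyapunov equations at the rank of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank iteration is developed for the generalized Lyapunov equation $AX+XA^*-\sum_{i=1}^pN_iXN_i^*=BB^*$. The operator is assumed stable, but the $N_i$ need not be small, of low rank, or commuting. Let $\kappa$ bound the inverse of the scaled operator. For any prescribed $r$, all iterates have rank at most $r$. Apart from an arbitrary tolerance, the final error is within a factor polynomial in $r$ and $\kappa$ of the best rank-$r$ error. The method solves $O(r\log(2r\kappa))$ linear equations whose unknown has at most $r$ columns, along with problems whose size does not depend on the dimension. For Hermitian coefficients there is an inverse-free version. For fixed $p$ and a fixed number of columns in $B$, it stores $O(r)$ vectors and uses $r^2\sqrt\kappa$ matrix-vector products, up to logarithmic factors. The analysis is in exact arithmetic. Applications include a class of generalized Sylvester equations and stochastic model reduction.

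## 1. Introduction

The Gramians of bilinear and stochastic control systems [7] solve the generalized Lyapunov equation

$$
\mathcal LX:=AX+XA^*-\sum_{i=1}^pN_iXN_i^*=BB^*,\qquad A,N_i\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times q}.\tag{1}
$$

The choice $A=I/2$ gives the discrete-time version. We assume that $\mathcal L$ is *stable*, meaning that its eigenvalues have positive real part. The solution $X$ is then positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its best rank-$r$ approximation has error $\lambda_{r+1}$ in the 2-norm. When this number is small, one would like to compute a comparable approximation without ever handling a matrix of larger rank.

For $p=0$, rational approximation both explains the decay of the $\lambda_j$ and supplies fast solvers [4]. For $p\ge1$, there is in general no underlying scalar approximation problem, and efficient solution is regarded as largely open [20]. Polynomial methods remain available. Ballew, Trogdon and Wilber [3] ask of such a method that it use $o(n^3)$ operations for dense coefficients and $o(n^2)$ storage. Their Method 2 expands the inverse of a Sylvester operator in Chebyshev or Akhiezer polynomials and compresses each iterate. The expansion applies equally to a positive definite $\mathcal L$. Their cost estimates, however, assume that the compressed iterates have small rank, and they treat a third term only when it has a low-rank coefficient.

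We show that for (1), low rank of the *solution* suffices. Scale the equation so that

$$
\|A\|_2\le1,\qquad \sum_iN_i^*N_i\preceq I,\qquad \|B\|_F=1,\tag{2}
$$

and let $\mathcal L^\dagger H=A^*H+HA-\sum_iN_i^*HN_i$ denote the adjoint operator. We consider two settings, each with a known number $\kappa\ge1$.

* **(G)** $\mathcal L$ is stable, $\|\mathcal L^{-1}I\|_2\le\kappa$, and $\|(\mathcal L^\dagger)^{-1}I\|_2\le\kappa$.
* **(H)** $A$ and the $N_i$ are Hermitian, and every eigenvalue of $\mathcal L$ is at least $1/\kappa$.

Every stable equation satisfies (G) for some $\kappa$. Fix a rank $1\le r<n$ and a tolerance $0<\eta\le1$, and put $s=(p+1)r+q$. Below, $C$ and the constants in $O(\cdot)$ are absolute.

Under (G), our method returns a matrix $V$ with at most $r$ columns such that

$$
\|X-VV^*\|_2\le C\kappa^{11/2}r^4(\lambda_{r+1}+\eta).\tag{3}
$$

It solves $O(r\log(2r\kappa))$ *thin equations*, which are linear matrix equations whose unknown has $n$ rows and at most $r$ columns. Neither bound involves $n$, $p$ or $q$, and the number of solves does not depend on $\eta$.

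Under (H), the error satisfies

$$
\|X-VV^*\|_2\le C\kappa^{3}r^5\sqrt s\,(\lambda_{r+1}+\eta),\tag{4}
$$

and the method is inverse-free. It stores $O(s)$ vectors of length $n$ and uses

$$
O\!\left(r^2\sqrt\kappa\,\log(2s\kappa)\log(2\kappa/\eta)\right)\tag{5}
$$

matrix-vector products with each coefficient.

Suppose, for example, that $p,q$ are fixed and $\lambda_{j+1}\le C\lambda_1e^{-cj^\gamma}$, with $\gamma>0$ fixed and $1/c$ at most polylogarithmic in $\kappa$. Accuracy $\epsilon$ then requires only a rank polylogarithmic in $\kappa/\epsilon$. The number of thin solves is polylogarithmic too, and (5) is $\sqrt\kappa$ times a polylogarithm. The factor $\sqrt\kappa$ is necessary even for $p=0$ (Remark 4.2). The method needs no information about why, or how fast, the eigenvalues decay.

### 1.1. An approach based on approximation from below

Given a subspace, we project one side of (1) onto it and solve the resulting thin equation. After a normalization, its solution $V$ has two properties.

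First, $VV^*\preceq X$, however poor the subspace is. The columns of $V$, $N_iV$ and $B$ therefore lie in one fixed ellipsoid, whose $j$th semiaxis is at most $\sqrt{3\lambda_j}$.

Second, if those columns are close to the subspace, then $VV^*$ is close to $X$. An inaccurate iterate thus reveals a vector of the ellipsoid that the subspace misses.

We bring this vector into the subspace, discarding another if necessary. A volume argument bounds the number of such steps. Conditioning enters that bound only through a logarithm.

### 1.2. Related work

The stationary iteration [13, 23] solves one ordinary Lyapunov equation per step. It is effective when the terms $N_iXN_i^*$ are small relative to the others, but near the stability boundary it can need a number of steps proportional to $\kappa$. An extrapolated version is studied in [8]. Other methods exploit low-rank $N_i$ [6] or low-rank commutators [17]. For $p=0$ and symmetric positive definite $A$, Lanczos with compression [11] already combines the Krylov rate with small storage. We do not claim an advantage in these special cases.

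For general positive definite multiterm equations, truncation can delay or stall conjugate gradients; see [20] and its references. Bachmayr and Schneider [2] prove quasi-optimal ranks for a thresholded Richardson iteration, which takes order $\kappa$ steps per digit. The guarantee of Liu and Barber [19] for fixed-rank gradient descent needs a working rank of order $\kappa r$. The global rate proved for the alternating minimal energy method [15] is of steepest descent type. We know of no earlier method for general equations (1) with near-best error at working rank $r$ and either a number of thin solves logarithmic in $\kappa$ or a cost of the form (5).

Several ingredients have precedents. Thin equations are the basic step of alternating least squares and of the bilinear rational Krylov iteration of Benner and Breiten [5]. Approximation from below was established for locally optimal updates by Kressner and Sirković [18] and Breiten and Ringh [10]. Our normalization is that of $\mathcal H_2$ pseudo-optimal reduction [24, 12], and for $p=0$ Lemma 3.4 is essentially the known factorization of the ADI residual. Stabilizing a projection by a small semidefinite program appears in [1]. The exchange rule comes from rank-revealing QR [16], and its use here was suggested by greedy reduced basis methods [9]. The new step is Lemma 3.5, which lets a volume argument control the error in (1).

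### 1.3. Organization

Section 2 recalls facts about positive operators and the Chebyshev iteration. Section 3 develops the method and proves (3) and (4). Section 4 proves (5). Section 5 gives two applications, and Section 6 discusses limitations.

## 2. Positive operators and the Chebyshev iteration

### 2.1. Stability and positivity

We use the following classical result [22]; see also [13].

**Lemma 2.1.** *An operator $\mathcal L$ of the form (1) is stable if and only if $\mathcal L^\dagger H\succ0$ for some $H\succ0$. In that case, $\mathcal L^{-1}$ and $(\mathcal L^\dagger)^{-1}$ preserve positive semidefiniteness.*

A Hermitian $R$ lies between $\pm\|R\|_2I$, so for stable $\mathcal L$,

$$
\|\mathcal L^{-1}R\|_2\le\|\mathcal L^{-1}I\|_2\|R\|_2.\tag{6}
$$

Under (H), we have instead $\|\mathcal L^{-1}R\|_F\le\kappa\|R\|_F$. In both settings, $\|X\|_2\le\kappa$. Testing against an eigenvector of $Y$ also shows that

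$$
Y\succeq0,\quad\mathcal LY\succeq\eta I\quad\Longrightarrow\quad Y\succeq\frac{\eta}{2\|A\|_2}I.\tag{7}
$$

The same implication holds for $\mathcal L^\dagger$.

### 2.2. The Chebyshev iteration

Let $\mathcal T$ be a self-adjoint operator on a space of matrices, with spectrum in $[1/\kappa,3]=[\alpha-c,\alpha+c]$. On this interval,

$$
\frac1x=\sqrt{\frac\kappa3}\left(1+2\sum_{\ell\ge1}(-\varrho)^{-\ell}T_\ell\Big(\frac{x-\alpha}{c}\Big)\right),\qquad \varrho=\frac{\sqrt{3\kappa}+1}{\sqrt{3\kappa}-1},
$$

where the $T_\ell$ are the Chebyshev polynomials. Method 2 of [3] approximates $\mathcal T^{-1}R$ by applying the first $j$ terms of this series to $R$. By the three-term recurrence, this takes fewer than $j$ applications of $\mathcal T$ and a fixed number of stored matrices. Summing the tail shows that the result $Z_j$ satisfies

$$
\|Z_j-\mathcal T^{-1}R\|_F\le2\kappa\varrho^{-j}\|R\|_F.\tag{8}
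$$

We apply this iteration only to matrices with at most $r$ columns, so no compression is needed.

## 3. The method: thin equations and column exchange

Throughout this section, (2) and one of (G), (H) hold.

### 3.1. Stable projections

Let $U\in\mathbb C^{n\times k}$, $k\le r$, have orthonormal columns, and let $W^*U=I$. Define

$$
\hat A=W^*AU,\qquad\hat N_i=W^*N_iU,\qquad\hat B=W^*B,
$$

and let $\hat{\mathcal L}$ be the operator (1) with coefficients $\hat A,\hat N_i$.

**Definition 3.1.** Let $\omega,h\ge1$. We call $W$ *$(\omega,h)$-admissible* if $\|W\|_2\le\omega$ and there is a Hermitian $\hat H$ with $\frac12I\preceq\hat H\preceq hI$ and $\hat{\mathcal L}^\dagger\hat H\succeq I$.

By Lemma 2.1, admissibility makes $\hat{\mathcal L}$ stable.

**Lemma 3.2.** *Under (H), $W=U$ is $(1,\kappa\sqrt r)$-admissible. Under (G), a $(\sqrt{2\kappa},\kappa)$-admissible $W$ is obtained from $AU,N_1U,\dots,N_pU$ by solving a feasible semidefinite program whose unknown has order at most $(p+2)r$.*

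*Proof.* Under (H), $\hat{\mathcal L}$ is the compression of $\mathcal L$ by the isometry $Y\mapsto UYU^*$, so its eigenvalues are at least $1/\kappa$. Take $\hat H=\hat{\mathcal L}^{-1}I$. Then $\|\hat H\|_F\le\kappa\sqrt r$, and $\hat H\succeq\frac12I$ by Lemma 2.1 and (7).

Under (G), let $Q$ be an orthonormal basis for the range of $[U,AU,N_1U,\dots,N_pU]$. Seek $H=QH_0Q^*+\frac12(I-QQ^*)$ with

$$
\tfrac12I\preceq H_0\preceq\kappa I,\qquad U^*(\mathcal L^\dagger H)U\succeq I.
$$

For any $H$, the matrix $U^*(\mathcal L^\dagger H)U$ depends only on $Q^*HQ$. Hence $H_0=Q^*\big((\mathcal L^\dagger)^{-1}I\big)Q$ is feasible, by (G) and (7).

Given any feasible $H$, put $\hat H=U^*HU$ and $W=HU\hat H^{-1}$. Then $\frac12I\preceq\hat H\preceq\kappa I$. The matrix $H^{1/2}U\hat H^{-1/2}$ has orthonormal columns, so $\|W\|_2\le\sqrt{2\kappa}$ and $HU\hat H^{-1}U^*H\preceq H$. Therefore

$$
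\hat H\hat A=U^*HAU,\qquad \hat N_i^*\hat H\hat N_i\preceq U^*N_i^*HN_iU,
$$

and $\hat{\mathcal L}^\dagger\hat H\succeq U^*(\mathcal L^\dagger H)U\succeq I$. ∎

### 3.2. Approximation from below

Given $U$ and an admissible $W$, define $Y\in\mathbb C^{k\times k}$ and $Z,V\in\mathbb C^{n\times k}$ by

$$
\hat{\mathcal L}Y=\hat B\hat B^*+\eta I,\tag{9}
$$

$$
AZ+Z\hat A^*-\sum_iN_iZ\hat N_i^*=B\hat B^*,\qquad V=ZY^{-1/2}.\tag{10}
$$

The equation for $Z$ is the thin equation. Its solvability is part of Lemma 3.4. By Lemma 2.1 and (7), $Y\succeq\frac{\eta}{2\omega}I$.

For the analysis, set

$$
T=Y^{1/2},\qquad\tilde A=T^{-1}\hat AT,\qquad G=T^{-1}\big[\hat N_1T,\dots,\hat N_pT,\ \hat B,\ \sqrt\eta\,I\big].
$$

Multiplying (9) on both sides by $T^{-1}$ and then taking the trace gives

$$
\tilde A+\tilde A^*=GG^*,\qquad\|G\|_F^2=2\operatorname{Re}\operatorname{tr}\hat A\le2r\omega.\tag{11}
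$$

Thus $G$ is bounded however ill-conditioned $Y$ is. With $F=[N_1V,\dots,N_pV,\ B,\ 0]$, partitioned like $G$, the thin equation becomes

$$
AV+V\tilde A^*=FG^*.\tag{12}
$$

**Lemma 3.3.** *Let $\mathcal L'$ be an operator of the form (1), of any order, with coefficients $A',N_i'$. Let $H'\succ0$, let $\Delta$ have $k$ columns, and put $F_\Delta=[N_1'\Delta,\dots,N_p'\Delta,0,0]$. Then*

$$
2\operatorname{Re}\operatorname{tr}\Big(\Delta^*H'\big(A'\Delta+\Delta\tilde A^*-F_\Delta G^*\big)\Big)
=\operatorname{tr}\big(\Delta^*(\mathcal L'^\dagger H')\Delta\big)+\big\|H'^{1/2}(F_\Delta-\Delta G)\big\|_F^2.
$$

*Proof.* The term containing $A'$ equals $\operatorname{tr}(\Delta^*(\mathcal L'^\dagger H')\Delta)+\|H'^{1/2}F_\Delta\|_F^2$. By (11), the term containing $\tilde A^*$ equals $\|H'^{1/2}\Delta G\|_F^2$. The remaining term completes the square. ∎

Define

$$
M(V)=[V,\ N_1V,\dots,N_pV,\ B],\qquad\Phi=X+AX+XA^*.
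$$

**Lemma 3.4.** *The thin equation has a unique solution, and*

$$
R:=BB^*-\mathcal L(VV^*)=(F-VG)(F-VG)^*.\tag{13}
$$

*Consequently, $VV^*\preceq X$ and $M(V)M(V)^*\preceq\Phi$. The $j$th largest eigenvalue of $\Phi$ is at most $3\lambda_j$.*

*Proof.* Apply Lemma 3.3 with $\mathcal L'=\mathcal L$ and $H'=(\mathcal L^\dagger)^{-1}I$. A solution $\Delta$ of the homogeneous version of (12) satisfies $\|\Delta\|_F^2\le0$. This gives uniqueness, and hence existence.

By (12) and (11),

$$
R=FF^*-AVV^*-VV^*A^*=FF^*-FG^*V^*-VGF^*+VGG^*V^*,
$$

which is (13). Therefore $X-VV^*=\mathcal L^{-1}R\succeq0$, and

$$
M(V)M(V)^*\preceq X+\sum_iN_iXN_i^*+BB^*=\Phi.
$$

Finally, let $x$ be a unit vector orthogonal to the first $j-1$ eigenvectors of $X$. Then $\|Xx\|_2\le\lambda_j$, so $x^*\Phi x\le3\lambda_j$. The Courant–Fischer theorem gives the last claim. ∎

### 3.3. Bounding the error by the distance to the subspace

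**Lemma 3.5.** *Let $W$ be $(\omega,h)$-admissible, and let $\delta=\|(I-UU^*)M(V)\|_2$. Then*

$$
\|R\|_2\le400\,h^2\omega^5r^2(\delta^2+\eta).
$$

*Proof.* Write $\tau=\delta+\sqrt\eta$, and define

$$
E=(I-UW^*)V,\qquad E'=(I-UW^*)F,\qquad\Delta=W^*V-T.
$$

Then $V=U(T+\Delta)+E$. Since $I-UW^*$ annihilates $U$ and has norm at most $2\omega$,

$$
\|E\|_2,\ \|E'\|_2\le2\omega\delta,\qquad\|E\|_F\le2\omega\sqrt r\,\delta.
$$

Put $F_\Delta=[\hat N_1\Delta,\dots,\hat N_p\Delta,0,0]$. The definitions of $F$ and $G$ give

$$
W^*F=TG+F_\Delta+P,\qquad P=\big[W^*N_1E,\dots,W^*N_pE,\ 0,\ -\sqrt\eta\,I\big].\tag{14}
$$

By (2), $\sum_i\|N_iE\|_F^2\le\|E\|_F^2$, so $\|P\|_F\le2\omega^2\sqrt r\,\tau$.

Multiply (12) on the left by $W^*$ and insert (14):

$$
\hat A(T+\Delta)+W^*AE+(T+\Delta)\tilde A^*=(TG+F_\Delta+P)G^*.
$$

By (11), $\hat AT+T\tilde A^*=TGG^*$. Subtracting this leaves

$$
\hat A\Delta+\Delta\tilde A^*-F_\Delta G^*=K,\qquad K:=PG^*-W^*AE,
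$$

where

$$
\|K\|_F\le2\omega^2\sqrt r\,\tau\big(\sqrt{2r\omega}+1\big)\le5\omega^{5/2}r\tau.
$$

Now apply Lemma 3.3 with $\mathcal L'=\hat{\mathcal L}$ and $H'=\hat H$. Admissibility gives

$$
\|\Delta\|_F^2+\tfrac12\|F_\Delta-\Delta G\|_F^2\le2h\|\Delta\|_F\|K\|_F\le\|\Delta\|_F^2+h^2\|K\|_F^2.
$$

Hence $\|F_\Delta-\Delta G\|_F\le5\sqrt2\,h\omega^{5/2}r\tau$. By (14),

$$
F-VG=U(F_\Delta-\Delta G+P)+E'-EG,
$$

and so

$$
\|F-VG\|_2\le5\sqrt2\,h\omega^{5/2}r\tau+2\omega^2\sqrt r\,\tau+2\omega\delta\big(1+\sqrt{2r\omega}\big)\le14\,h\omega^{5/2}r\tau.
$$

The result follows from (13) and $\tau^2\le2(\delta^2+\eta)$. ∎

By (13), $R$ has rank at most $s$, so $\|R\|_F\le\sqrt s\,\|R\|_2$. With $W$ from Lemma 3.2, the bounds on $\mathcal L^{-1}$ in Section 2.1 yield

$$
\|X-VV^*\|_2\le\Theta(\delta^2+\eta),\qquad
\Theta=\begin{cases}2300\,\kappa^{11/2}r^2&\text{under (G)},\\ 400\,\kappa^3r^3\sqrt s&\text{under (H)}.\end{cases}\tag{15}
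$$

This also holds for $k=0$, where $V$ is empty, $M(V)=B$ and $R=BB^*$.

### 3.4. Selecting the subspace

The subspace is the range of a matrix $S$ with at most $r$ columns. Write $d(S)=\det(S^*S)$, with $d(S)=1$ when $S$ is empty. We allow the thin equation to be solved inexactly.

> **Algorithm 1:** Rank-$r$ solver for $\mathcal LX=BB^*$
>
> **Input:** $A,N_1,\dots,N_p,B$, the bound $\kappa$, the rank $r$ and the tolerance $\eta$.
>
> Start with $S$ empty, and repeat:
>
> 1. Let $U$ be an orthonormal basis for the range of $S$. Choose $W$ by Lemma 3.2.
> 2. Solve (9). Compute $V'$ with $\|V'-V\|_F\le\eta/(2\sqrt\kappa)$, where $V$ is defined by (10).
> 3. Let $\delta'$ be the largest singular value of $(I-UU^*)M(V')$, with unit right singular vector $y$. Set $g=M(V')y$.
> 4. If $\delta'^2\le\eta$, **return** $V'$.
> 5. If $S$ has fewer than $r$ columns, append $g$ to $S$ and go to step 1.
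> 6. Among the matrices obtained by deleting one column of $[S,g]$, let $S'$ maximize $d$. If $d(S')\le2d(S)$, **return** $V'$. Otherwise set $S=S'$.

The vector $g$ is stored without orthogonalization or normalization, so that it stays in the ellipsoid used in the next proof.

### 3.5. Convergence and stopping criteria

**Theorem 3.6.** *Assume (2) and either (G) or (H). Let $1\le r<n$ and $0<\eta\le1$, and define $\Theta$ by (15). Algorithm 1 stops after solving at most $r\log_2(50\Theta)$ thin equations. Its output $V'$ has at most $r$ columns and satisfies*

$$
\|X-V'V'^*\|_2\le100\,\Theta r^2(\lambda_{r+1}+\eta).
$$

*If the last thin equation is solved exactly, then also $V'V'^*\preceq X$.*

*Proof.* By step 2 and (2),

$$
\|M(V')-M(V)\|_2^2\le2\|V'-V\|_F^2\le\eta/2.
$$

Together with Lemma 3.4, this shows that on every pass

$$
\delta^2\le2\delta'^2+\eta,\qquad gg^*\preceq M(V')M(V')^*\preceq\Phi':=2\Phi+\eta I.\tag{16}
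$$

The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Phi'$ satisfy $\mu_j\le6\lambda_j+\eta$. The distance from $g$ to the range of $S$ is $\delta'$, so

$$
d([S,g])=\delta'^2d(S).\tag{17}
$$

In particular, the columns of $S$ remain linearly independent.

*Number of steps.* Consider a pass that appends a column to an $S$ with $k$ columns. The matrix $VV^*$ has rank at most $k$, and $\eta<\delta'^2$. By (15) and (16),

$$
\lambda_{k+1}\le\|X-VV^*\|_2\le4\Theta\delta'^2,\qquad\text{so}\qquad\mu_{k+1}\le25\Theta\delta'^2.
$$

When $S$ first has $r$ columns, (17) therefore gives

$$
d(S)\ge(25\Theta)^{-r}\mu_1\cdots\mu_r.
$$

By (16), every $S$ has the form $\Phi'^{1/2}J$, where the columns of $J$ have norm at most one. If $S$ has $r$ columns, eigenvalue interlacing and Hadamard's inequality give

$$
d(S)\le\mu_1\cdots\mu_r\det(J^*J)\le\mu_1\cdots\mu_r.
$$

Each exchange more than doubles $d(S)$, so there are at most $r\log_2(25\Theta)$ exchanges. There are also at most $r$ appending passes and one final pass. The first pass needs no solve, since $S$ is empty. This proves the count.

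*Error.* Suppose that the algorithm returns in step 6. Let $\Gamma=[S,g]^*[S,g]$, which is nonsingular by (17). Its principal minors of order $r$ are at most $2d(S)$, so each diagonal entry of $\Gamma^{-1}$ is at most $2/\delta'^2$. Hence

$$
\lambda_{\min}(\Gamma)\ge\frac1{\operatorname{tr}\Gamma^{-1}}\ge\frac{\delta'^2}{2(r+1)}.
$$

On the other hand, $\lambda_{\min}(\Gamma)$ is the $(r+1)$st eigenvalue of $[S,g][S,g]^*\preceq(r+1)\Phi'$. Thus

$$
\delta'^2\le2(r+1)^2\mu_{r+1}\le48r^2(\lambda_{r+1}+\eta).
$$

The last bound on $\delta'^2$ also holds on a return in step 4. In either case, (16) gives

$$
\delta^2+\eta\le98r^2(\lambda_{r+1}+\eta).\tag{18}
$$

Finally, $\|V\|_2^2\le\|X\|_2\le\kappa$, so step 2 ensures that $\|V'V'^*-VV^*\|_2\le2\eta$. Combining this with (15) and (18) proves the error bound. The last assertion is part of Lemma 3.4. ∎

This proves (3) and (4). The stopping tests do not require knowledge of $\lambda_{r+1}$. To meet a prescribed accuracy, one can double $r$ until the residual, which is available in low-rank form, is small enough.

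## 4. The inverse-free solver: complexity and storage

**Theorem 4.1.** *Assume (2) and (H). Step 2 of Algorithm 1 can be carried out with*

$$
j=\left\lceil\log_\varrho\big(6(\kappa/\eta)^{3/2}\big)\right\rceil
$$

*terms of the series in Section 2.2. The resulting method accesses $A$ and the $N_i$ only through matrix-vector products. It achieves (4) with*

$$
O\!\left(r^2\sqrt\kappa\,\log(2s\kappa)\log(2\kappa/\eta)\right)
$$

*products with each coefficient. It stores $O(s)$ vectors of length $n$, together with arrays whose size is independent of $n$.*

*Proof.* For any $n\times n$ matrix $D$, the Cauchy–Schwarz inequality and (2) give

$$
\Big|\sum_i\operatorname{tr}(D^*N_iDN_i)\Big|\le\sum_i\|N_iD\|_F\|DN_i\|_F\le\|D\|_F^2.
$$

The spectrum of $\mathcal L$ therefore lies in $[1/\kappa,3]$. Since $W=U$, the operator in (10) is

$$
\mathcal TZ=\big(\mathcal L(ZU^*)\big)U.
$$

This is the compression of $\mathcal L$ by the isometry $Z\mapsto ZU^*$, so it is self-adjoint with spectrum in the same interval.

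We have $\|B\hat B^*\|_F\le1$ and $\|Y^{-1/2}\|_2\le\sqrt{2/\eta}$. By (8), $V'=Z_jY^{-1/2}$ satisfies

$$
\|V'-V\|_F\le2\kappa\varrho^{-j}\sqrt{2/\eta}\le\frac{\eta}{2\sqrt\kappa},
$$

as required. Since $\log\varrho\ge2/\sqrt{3\kappa}$, we have $j=O(\sqrt\kappa\log(2\kappa/\eta))$.

Applying $\mathcal T$, forming the projected coefficients, and forming $M(V')$ each take at most $r$ products per coefficient. Theorem 3.6 bounds the number of passes by $O(r\log(2s\kappa))$. The arrays with $n$ rows are $M(V')$, its projection, and a fixed number of matrices with at most $r+1$ columns. ∎

For dense coefficients and fixed $p,q$, the method thus meets both goals of [3] whenever $r$ and $\log(1/\eta)$ are polylogarithmic in $n$ and $\kappa\le n^{2-c}$ for some fixed $c>0$. No hypothesis on intermediate ranks is involved.

**Remark 4.2.** The power of $\kappa$ cannot be lowered. Let $A_0$ be real symmetric with spectrum in $[1/\kappa,1]$, and let $b$ be a unit vector. Take

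$$
p=0,\qquad A=\operatorname{diag}\Big(A_0-\tfrac1{2\kappa}I,\ \tfrac1{2\kappa}\Big),\qquad B=\tfrac1{\sqrt2}\begin{pmatrix}b\\1\end{pmatrix}.
$$

Then (H) holds, and $X$ has an $\epsilon$-accurate approximation of rank polylogarithmic in $\kappa/\epsilon$ [4]. Its upper right block is $\frac12A_0^{-1}b$. Dereziński, Epperly and Meyer [14, Theorem 1.3] show that solving all such systems to relative residual $\epsilon$ with probability $5/6$ takes order $\sqrt\kappa\log(1/\epsilon)$ products in the worst case, even for randomized algorithms.

## 5. Other applications

### 5.1. Generalized Sylvester equations

Consider the equation

$$
A^{(1)}X_{12}+X_{12}A^{(2)}-\sum_{i=1}^pN_i^{(1)}X_{12}N_i^{(2)}=B_1B_2^*,\tag{19}
$$

with Hermitian coefficients. Each family $A^{(a)},N_i^{(a)}$ defines an operator $\mathcal L_a$ of the form (1). Put

$$
A=\operatorname{diag}(A^{(1)},A^{(2)}),\qquad N_i=\operatorname{diag}(N_i^{(1)},N_i^{(2)}),\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.
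$$

**Corollary 5.1.** *Suppose that these block data satisfy (2) and have order greater than $2r$, and that $\mathcal L_1$ and $\mathcal L_2$ satisfy (H). Let $X_a=\mathcal L_a^{-1}(B_aB_a^*)$. With the cost and storage of Theorem 4.1, one can compute $V_1,V_2$ with at most $2r$ columns such that*

$$
\|X_{12}-V_1V_2^*\|_2\le C\kappa^3r^5\sqrt s\,\big(\lambda_{r+1}(X_1)+\lambda_{r+1}(X_2)+\eta\big).
$$

*Proof.* For $t<1/\kappa$, each $\mathcal L_a-t$ is a stable operator of the form (1). Lemma 2.1 provides $H_a\succ0$ with $(\mathcal L_a-t)H_a\succ0$. The matrix $\operatorname{diag}(H_1,H_2)$ then shows that the block operator $\mathcal L-t$ is stable. Hence $\mathcal L$ satisfies (H). Its solution satisfies

$$
0\preceq X=\begin{pmatrix}X_1&X_{12}\\X_{12}^*&X_2\end{pmatrix}\preceq2\operatorname{diag}(X_1,X_2),
$$

so $\lambda_{2r+1}(X)\le2\max_a\lambda_{r+1}(X_a)$. Apply Theorem 4.1 with rank $2r$ and partition the output. ∎

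Replacing $N_i^{(2)}$ by $-N_i^{(2)}$ leaves the hypotheses unchanged, so the extra terms in (19) may have either sign. In particular, the corollary covers the three-term integral equation of [3, Section 5.2] with symmetric kernels of any rank, provided that the two associated Lyapunov operators are positive definite.

### 5.2. Stochastic model reduction

Let $q=1$, and let $w_1,\dots,w_p$ be independent real Brownian motions. Consider

$$
dx=-Ax\,dt+\sum_iN_ix\,dw_i,\qquad x(0)=B.
$$

Itô's formula gives $\mathbb E\int_0^\infty xx^*\,dt=X$. Any approximation to $x$ with values in a fixed $r$-dimensional subspace therefore has integrated mean square error at least $\sum_{j>r}\lambda_j$. Algorithm 1 finds a stable reduced model within a polynomial factor of this bound, apart from the tolerance, and needs no initial guess.

**Corollary 5.2.** *Assume (2) and (G), and run Algorithm 1 with exact thin solves. Let $\hat x$ solve the stochastic equation with the final $\hat A,\hat N_i,\hat B$ and the same Brownian motions. Then*

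$$
\mathbb E\int_0^\infty\|x-ZY^{-1}\hat x\|_2^2\,dt\le Cs\kappa^{11/2}r^4(\lambda_{r+1}+\eta).
$$

*Proof.* Both systems are stable. Itô's formula and the uniqueness in Lemma 3.4 give

$$
\mathbb E\int_0^\infty x\hat x^*\,dt=Z,\qquad \mathbb E\int_0^\infty\hat x\hat x^*\,dt=\hat{\mathcal L}^{-1}(\hat B\hat B^*)\preceq Y.
$$

Expanding the square bounds the error by

$$
\operatorname{tr}(X-VV^*)=\operatorname{tr}\big(R\,(\mathcal L^\dagger)^{-1}I\big)\le\kappa s\|R\|_2.
$$

Lemma 3.5 and (18) finish the proof. ∎

## 6. Discussion and future work

Our proofs use the fact that $\mathcal L^{-1}$ preserves semidefiniteness. The following example indicates why positive definiteness of the operator is no substitute. Let $D=\operatorname{diag}(1,\dots,n)/n$ and $v=(1,\dots,1)^T/\sqrt n$. Let $P_1,P_2$ be coordinate projectors whose kernels meet exactly in the span of $e_j$, and define

$$
\mathcal KX=(D^2+P_1)X+X(D^2+P_2)-2DXD+vv^*Xvv^*.
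$$

The first three terms multiply the $(j,j)$ entry by zero and every other entry by at least $n^{-2}$. If $X'$ denotes $X$ with that entry set to zero, then

$$
\operatorname{tr}(X^*\mathcal KX)\ge n^{-2}\Big(\|X'\|_F^2+\Big|\sum_{a,b}X_{ab}\Big|^2\Big)\ge\frac{\|X\|_F^2}{n^2(n^2+2)}.
$$

So $\mathcal K$ is positive definite with condition number $O(n^4)$. The equation $\mathcal KX=vv^*$ has the rank-one solution $ne_je_j^*$, and any approximation with relative error $1/3$ identifies $j$. If one party holds $P_1$ and another holds $P_2$, finding $j$ requires $\Omega(n)$ bits of communication, by the randomized lower bound for set disjointness with at most one common element [21]. This rules out, for general positive definite equations, any method in which the left and right coefficients interact only through polylogarithmically many bits of projected data.

Several questions remain. The powers of $\kappa$ and $r$ in (3) and (4) have not been optimized, and they matter when the $\lambda_j$ decay only algebraically. We do not know whether the factor $r^2$ in (5) can be reduced to $r$, for instance by reusing work between consecutive thin equations. We have not analyzed rounding errors or tested the method numerically. Finally, stochastic Riccati equations have a similar order structure, and an analogue of Lemma 3.5 for them would be of interest.
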